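# A Short Proof of Finite Termination for a Steepest Descent Method for the Minimum Circumscribed Ball Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gläser, Grossmann and Lunze stated that their steepest descent method for the minimum circumscribed ball decreases the objective in every step and reaches the solution after finitely many steps. As printed, this is false: a stopping case is missing, and the method cycles on four points in the plane. With that case restored, we prove the whole statement for all finite data sets, dimensions and starting points, assuming exact computation. The key step is one application of the triangle inequality. The proof uses no multipliers, no convex hulls, and no knowledge of which constraints remain active. It also covers the printed method whenever the contact points of the optimal ball do not lie in a hyperplane through its center.

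**Keywords:** minimum circumscribed ball, mini–max problem, steepest descent, finite termination, coordinate measuring.

## 1. Introduction

To check whether a manufactured part fits into a round hole, one measures points on its surface and computes the smallest circle or ball containing them. This is a convex but non-smooth mini–max problem. For use in coordinate measuring machines, Gläser, Grossmann and Lunze [7] proposed to follow the steepest descent direction until a new data point reaches the boundary of the ball. Their main result [7, Lemma 5] says that this method is well defined, strictly decreases the objective, and stops at the solution after finitely many steps.

That statement needs a correction. The printed step can run past the solution, and Section 4 gives an example in which both descent and termination fail. The remedy is to stop when the step would reach the minimum along the search ray. This case is essentially recognized in [7, Lemma 3], but it is missing from the algorithm there. The correction affects only the last iteration.

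Finite methods of this kind are older than [7]. The closest is that of Botkin and Turova-Botkina [1], which projects the current point onto the convex hull of a subset of the data. The steepest descent direction points to the projection onto the hull of the farthest points (see [4]), and to our recollection the method of [1] is essentially the corrected method below. We could not consult its full text. The pivoting methods of Fischer, Gärtner and Kutz [6] and of Dearing and Cawood [3] also truncate the step. They work with affinely independent subsets and treat degenerate steps by an anti-cycling rule. We claim neither the corrected method nor its finiteness as new.

The usual way to prove finiteness, taken in [7] and going back at least to the dual method of Elzinga and Hearn [5], is to show that the smallest ball around the active points grows in every step. A nondecreasing radius of the same kind appears in Lieutier's work on distance functions [8]. For the present method, the usual argument establishes four facts:

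1. The smallest ball around the active points is unique.
2. It is already determined by the active points on its boundary.
3. These points remain active after the step.
4. A newly active point lies outside this ball.

We keep the growing radius but need none of these facts. Instead we compare two ways of travelling the same distance. Going straight along the steepest descent direction is best possible, whereas a path with a corner ends closer to its starting point and must do worse. This bounds the slope after the corner, and the growth of the radius follows in one line (Lemma 3). Monotonicity of the steepest slope is familiar from subgradient flows [2] and from discrete convex minimization [9]. Our contribution is this short derivation of the strict inequality needed here, together with the counterexample. No cited result is used in the proofs.

## 2. Problem definition

Let $\langle\cdot,\cdot\rangle$ be a scalar product on $\mathbb R^n$ with norm $|\cdot|$, and let $p^i\in\mathbb R^n$, $i\in I:=\{1,\dots,m\}$, $m\ge1$, be arbitrary points. The center of the minimum circumscribed ball is the solution of

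$$F(x):=\max_{i\in I}f_i(x)\to\min!\qquad\text{where}\quad f_i(x):=\tfrac12|x-p^i|^2. \tag{1}$$

With $\nabla f_i(x)=x-p^i$ we have

$$f_i(x+v)=f_i(x)+\langle\nabla f_i(x),v\rangle+\tfrac12|v|^2. \tag{2}$$

Let $I_0(x):=\{i\in I: f_i(x)=F(x)\}$ be the active set. The steepest slope at $x$ is

$$\delta(x):=\min_{|d|\le1}\varphi_x(d)\le0,\qquad\text{where}\quad\varphi_x(v):=\max_{i\in I_0(x)}\langle\nabla f_i(x),v\rangle. \tag{3}$$

Since $\varphi_x$ is positively homogeneous,

$$\varphi_x(v)\ge\delta(x)\,|v|\qquad\text{for all }v\in\mathbb R^n. \tag{4}$$

If $\delta(x)<0$, then (4) shows that every minimizer in (3) is a unit vector. The minimizer is then unique, since the midpoint of two different ones would be a shorter minimizer. We denote it by $d(x)$. If $\delta(x)=0$, we choose the minimizer $d(x):=0$.

We will compare $F$ with the parabola

$$P_x(t):=F(x)+\delta(x)\,t+\tfrac12t^2=L(x)+\tfrac12\big(t+\delta(x)\big)^2,\qquad L(x):=F(x)-\tfrac12\delta(x)^2. \tag{5}$$

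It decreases strictly on $[0,-\delta(x)]$, and its least value is $L(x)$.

**Lemma 1.** *For all $x,y\in\mathbb R^n$,*

$$F(y)\ge P_x(|y-x|)\ge L(x).$$

*Moreover, $L(x)=\min_y\max_{i\in I_0(x)}f_i(y)$, so $L(x)$ depends only on the set $I_0(x)$.*

*Proof.* By (2) and (4),

$$F(x+v)\ge\max_{i\in I_0(x)}f_i(x+v)=F(x)+\varphi_x(v)+\tfrac12|v|^2\ge P_x(|v|)\ge L(x).$$

The last two inequalities are equalities for $v=-\delta(x)d(x)$. □

Thus $L(x)$ is half the squared radius of the smallest ball around the active points.

Next we determine how long $F$ follows the parabola along the steepest descent ray. If $\delta(x)<0$, put

$$J(x):=\{i\in I:\langle\nabla f_i(x),d(x)\rangle>\delta(x)\},\qquad \alpha(x):=\min_{i\in J(x)}\frac{F(x)-f_i(x)}{\langle\nabla f_i(x),d(x)\rangle-\delta(x)}, \tag{6}$$

with $\alpha(x):=\infty$ if $J(x)$ is empty. From now on we omit the argument $x$ in $\delta$, $d$, $J$ and $\alpha$ when it is clear.

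**Lemma 2.** *Let $\delta(x)<0$. Then $\alpha>0$, and*

$$F(x+td)=P_x(t)\quad\text{for }0\le t\le\alpha,\qquad F(x+td)>P_x(t)\quad\text{for }t>\alpha.$$

*Proof.* Since $\varphi_x(d)=\delta$, no index in $J$ is active. Hence $\alpha>0$. By (2),

$$f_i(x+td)-P_x(t)=\big(f_i(x)-F(x)\big)+t\big(\langle\nabla f_i(x),d\rangle-\delta\big). \tag{7}$$

For $t\ge0$, all these differences are nonpositive if and only if $t\le\alpha$. So $F(x+td)\le P_x(t)$ holds exactly for these $t$. The opposite inequality always holds by Lemma 1. □

The next lemma is the core of the proof.

**Lemma 3.** *Let $\delta(x)<0$ and $\alpha<-\delta$, and put $x^+:=x+\alpha d$. Then*

$$\delta(x^+)>\delta+\alpha\qquad\text{and}\qquad L(x^+)>L(x).$$

*Proof.* Suppose that $\delta(x^+)\le\delta+\alpha$. Then $\delta(x^+)<0$, so $d^+:=d(x^+)$ is a unit vector. Choose $0<\varepsilon\le\min\{\alpha(x^+),-\delta-\alpha\}$ and put $y:=x^++\varepsilon d^+$. Lemma 2, applied at $x^+$ and at $x$, gives

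$$F(y)=F(x^+)+\delta(x^+)\varepsilon+\tfrac12\varepsilon^2\le P_x(\alpha)+(\delta+\alpha)\varepsilon+\tfrac12\varepsilon^2=P_x(\alpha+\varepsilon).$$

If $d^+=d$, this contradicts Lemma 2. If $d^+\ne d$, the triangle inequality is strict:

$$|y-x|=|\alpha d+\varepsilon d^+|<\alpha+\varepsilon\le-\delta.$$

Lemma 1 then gives $F(y)\ge P_x(|y-x|)>P_x(\alpha+\varepsilon)$, again a contradiction.

Hence $\delta+\alpha<\delta(x^+)\le0$, and by (5),

$$L(x^+)=P_x(\alpha)-\tfrac12\delta(x^+)^2>P_x(\alpha)-\tfrac12(\delta+\alpha)^2=L(x).\qquad\square$$

## 3. Algorithm

As in [7], we assume that the direction problem (3) is solved exactly. All other computations are exact as well.

**Algorithm 1** (Minimum circumscribed ball, corrected stopping test)

1. Choose $x^0\in\mathbb R^n$ and set $k:=0$. (In [7], $x^0$ is the centroid of the data.)
2. Compute $\delta_k:=\delta(x^k)$ and $d^k:=d(x^k)$ from (3).
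3. **If** $d^k=0$, **return** $\bar x:=x^k$.
4. Compute $J^k:=J(x^k)$ and $\alpha_k:=\alpha(x^k)$ from (6).
5. **If** $\alpha_k\ge-\delta_k$, **return** $\bar x:=x^k-\delta_kd^k$.
6. Set $x^{k+1}:=x^k+\alpha_kd^k$ and $k:=k+1$, and go to line 2.

**Remark 1.** In [7] the step size is defined by the equation

$$\max_{i\in I_0(x)}f_i(x+td)=\max_{i\in J}f_i(x+td),\qquad t>0.$$

The left side equals $P_x(t)$. For $i\in J$ the differences (7) increase strictly, so for nonempty $J$ the only solution is $t=\alpha$. Thus the algorithm of [7] differs from Algorithm 1 only in line 5, where it tests $J^k=\emptyset$, that is, $\alpha_k=\infty$. We call it the *printed version*.

**Theorem 1.** *For all data points and every starting point, Algorithm 1 is well defined, and its iterates satisfy $F(x^{k+1})<F(x^k)$. It stops in line 3 or line 5 after at most $2^m-1$ iterations and returns the unique solution of (1).*

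*Proof.* The directions and step sizes are well defined by Section 2. Whenever line 6 is reached, we have $0<\alpha_k<-\delta_k$. Lemmas 2 and 3 then give

$$F(x^{k+1})=P_{x^k}(\alpha_k)<F(x^k)\qquad\text{and}\qquad L(x^{k+1})>L(x^k).$$

Since $L(x)$ depends only on $I_0(x)$, no active set occurs twice. There are only $2^m-1$ nonempty subsets of $I$, which proves termination.

The returned point satisfies $F(\bar x)=L(x^k)$. In line 3 this holds because $\delta_k=0$, and in line 5 it follows from Lemma 2. By Lemma 1, $\bar x$ minimizes $F$. In particular $\delta(\bar x)=0$, since otherwise Lemma 2 would give a smaller value. Now Lemma 1 yields $F(y)\ge F(\bar x)+\frac12|y-\bar x|^2$ for all $y$, so the solution is unique. □

This completes the proof of the corrected statement. It also has a consequence for the printed version.

**Corollary 1.** *Let Algorithm 1 stop in iteration $K$. From the same starting point, the printed version generates the same points $x^0,\dots,x^K$. Unless*

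$$0<-\delta_K<\alpha_K<\infty, \tag{8}$$

*it is strictly descending and returns $\bar x$ in iteration $K$ or $K+1$. Case (8) cannot occur if the contact points $p^i$, $i\in I_0(\bar x)$, do not lie in a common hyperplane through $\bar x$.*

*Proof.* The two versions act alike for $k<K$. They also act alike for $k=K$ if $d^K=0$ or $\alpha_K=\infty$. If $\alpha_K=-\delta_K$, the printed version descends to $x^{K+1}=\bar x$ and stops there, because $\delta(\bar x)=0$. Only case (8) remains.

In that case Lemma 2 and (5) give $F(\bar x+sd^K)=F(\bar x)+\frac12s^2$ for all small $s$ of either sign. For $i\in I_0(\bar x)$, identity (2) then shows that $s\langle\bar x-p^i,d^K\rangle\le0$ for these $s$. Hence $\langle\bar x-p^i,d^K\rangle=0$, and all contact points lie in a hyperplane through $\bar x$. □

In the plane, the condition of Corollary 1 holds whenever the optimal circle passes through three distinct data points.

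## 4. Computational example

The following exact computation shows that the printed version needs a correction or an extra hypothesis. In the Euclidean plane take

$$p^1=(4,0),\qquad p^2=(-4,0),\qquad p^3=(0,2),\qquad p^4=(0,-1).$$

The solution is $\bar x=(0,0)$ with $F(\bar x)=8$. Table 1 shows the printed version started at the centroid, as prescribed in [7].

**Table 1.** Iterates of the printed version

| $k$ | $x^k$ | $F(x^k)$ | $I_0(x^k)$ | $d^k$ | $\delta_k$ | $J^k$ | $\alpha_k$ |
|---|---|---|---|---|---|---|---|
| 0 | $(0,1/4)$ | $257/32$ | $\{1,2\}$ | $(0,-1)$ | $-1/4$ | $\{3\}$ | $13/4$ |
| 1 | $(0,-3)$ | $25/2$ | $\{1,2,3\}$ | $(0,1)$ | $-3$ | $\{4\}$ | $21/2$ |
| 2 | $(0,15/2)$ | $289/8$ | $\{1,2,4\}$ | $(0,-1)$ | $-15/2$ | $\{3\}$ | $21/2$ |

To check the directions, note that each iterate has the form $x=(0,s)$, with indices 1 and 2 active. Hence

$$\varphi_x(d)\ge4|d_1|+sd_2\ge-|s|\qquad\text{for }|d|\le1.$$

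The listed direction attains this bound, because the third active index contributes only $-5$ for $k=1$ and $-17/2$ for $k=2$. The last two columns follow from (6).

We obtain $F(x^1)>F(x^0)$ and $x^3=(0,-3)=x^1$. So the printed version is not descending and never stops. Algorithm 1 finds $\alpha_0\ge-\delta_0$ and returns $(0,0)$ in its first iteration.

## 5. Conclusions

The method of [7] needs the stopping test $\alpha_k\ge-\delta_k$ in place of $J^k=\emptyset$. With this test, which costs one comparison, it is strictly descending and finite for all data in exact arithmetic.

The proof rests on the expansion (2) and the triangle inequality. It never compares consecutive active sets, so ties, repeated points and affine dependence need no separate treatment. Since (2) is the only property of the $f_i$ that is used, Theorem 1 remains true when an arbitrary constant is added to each $f_i$.
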